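\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\vn}{\circledast}
\newcommand{\cn}{\boxtimes}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\gap}{\mathcal{E}}
\newcommand{\code}{\mathcal{C}}

\begin{document}

\title{On the Asymptotic Optimality of Window Decoding for Spatially Coupled LDPC Streams Under a Delay Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Threshold saturation compares belief propagation with optimal decoding of a spatially coupled low-density parity-check (LDPC) code after the whole codeword has arrived. We make the comparison at finite delay. Consider a randomly coupled ensemble with degrees at least two, terminated at its start only, in the limit of many nodes per position. On every binary memoryless symmetric channel of positive capacity, we prove that window decoding computes the bitwise posterior given all symbols received so far, up to an error that vanishes as the coupling width $w$ grows. One iteration per window suffices. The result holds at all delays of order $w$, below and above the threshold, and uniformly in the length of the stream. The window must be long compared with $w$ and must also reach many coupling widths into the unreceived part of the graph, which adds no delay. Without this look-ahead, the decoder is asymptotically optimal for the code truncated at the window. On the erasure channel, below the potential and stability thresholds, belief propagation run to convergence on the truncated code is exactly bitwise optimal for every sufficiently large finite $w$.
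\end{abstract}

\section{Introduction}
Belief propagation (BP) decodes low-density parity-check (LDPC) codes cheaply, but it generally fails at noise levels that maximum a posteriori (MAP) decoding can still handle. Spatial coupling, which originates in the convolutional codes of Felstr\"om and Zigangirov \cite{fz}, removes this loss. Kudekar, Richardson, and Urbanke proved this ``threshold saturation'' for the binary erasure channel (BEC) \cite{kru11} and for binary memoryless symmetric (BMS) channels \cite{kru13}. Proofs by potential functions followed \cite{yedla,kumar}. Giurgiu, Macris, and Urbanke then used coupling to identify the BP and MAP generalized EXIT curves of a large class of ensembles above the threshold \cite{gmu}. All of these comparisons concern a codeword that has been received in full.

The potential function also describes how decoding progresses along the chain. Traveling waves were constructed for scalar recursions in \cite{wave}, and their speed was bounded in \cite{wave,aref}. El-Khatib and Macris obtained a formula for the speed on BMS channels, assuming that the wave exists \cite{ekm}.

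In practice a coupled code is decoded while it arrives, by windowed decoding (WD) with a window of $W$ positions and $T$ iterations per window; see \cite{survey} for a recent survey. Iyengar, Siegel, Urbanke, and Wolf showed, for regular ensembles on the BEC and $T=\infty$, that the WD threshold approaches the BP threshold as $W$ grows \cite{iyengar}. Peng, Chang, Wang, and Yan asked how $T$ should be chosen, and bounded the speed $1/T$ from above on the BEC under a steady-state assumption \cite{peng}. These works measure WD against full BP, which has a much larger delay. They do not tell us whether the errors at a given delay are caused by the decoder or are unavoidable for the code. To our knowledge, no earlier theorem compares WD with the best decoder of the same delay.

In this paper, we show that these errors are asymptotically unavoidable. We consider random coupling of width $w$, node degrees at least two, and a chain that is terminated at its start and open at its end. The number of nodes per position tends to infinity first. On any BMS channel of positive capacity, and at any delay up to a fixed multiple of $w$, the output of WD approaches the true posterior mean as $w$ and $W/w$ grow, even with $T=1$. For the usual decoder, the posterior is that of the code truncated at the window (Theorem~\ref{th1}). If the window also includes the parity checks of $A\gg w$ future positions, it is the posterior of the entire stream code, so no decoder with that delay does better (Theorem~\ref{th2}). Below the potential threshold the restriction on the delay disappears (Corollary~\ref{cor}). On the BEC, if the stability condition also holds, converged BP on the truncated code is exactly optimal at large finite $w$ (Theorem~\ref{th3}).

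The proof uses two known tools. One is to place the MAP estimate between BP and BP helped by a genie, as in \cite{mt}. The other is to sum the density evolution (DE) equations against a spatial shift of their solution, as in \cite{wave,djm,yedla,kumar,ekm}. The new observation is that, on a half-open chain, all boundary terms of this sum are monotone in the same direction. This forces the two bounds on the MAP estimate to meet.

\section{Preliminaries}
\subsection{Symmetric Densities}
We describe channels and messages by symmetric densities of log-likelihood ratios (LLRs), and use the following facts from \cite[Ch.~4]{mct} and \cite[Sec.~II]{kumar}. Write $p\preceq q$ if $q$ is degraded with respect to $p$. This means that every convex nondecreasing function of $|\tanh(\mathrm{LLR}/2)|$ has at least as large a mean under $p$ as under $q$. The perfect density $\Delta_\infty$ is the least element and the useless density $\Delta_0$ is the greatest. Mixtures, the variable node operation $\vn$, and the check node operation $\cn$ preserve the order.

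Let $m_k(p)$ be the mean of $\tanh^{2k}(\mathrm{LLR}/2)$ under $p$, and let $\gamma_k=1/(2k(2k-1)\ln2)$, so that $\sum_{k\ge1}\gamma_k=1$. Then $m_k(p\cn q)=m_k(p)m_k(q)$, and the entropy functional satisfies
\begin{equation}\label{dual}
H(p)=1-\sum_{k\ge1}\gamma_km_k(p),\qquad H(p\vn q)+H(p\cn q)=H(p)+H(q).
\end{equation}
We write $\mu(p)=1-m_1(p)$ for the mean squared error. Since $m_k\le m_1$, we have $\mu(p)\le H(p)$.

The functionals $H$ and $m_k$ and both operations extend linearly to differences $\alpha=p-p'$ of densities. Put
\[
\|\alpha\|=\sum_k\gamma_k|m_k(\alpha)|,\qquad
\|\alpha\|_*=\sum_k\gamma_k^{2/3}|m_k(\alpha)|,\qquad
\|\alpha\|_\infty=\sup_k|m_k(\alpha)|.
\]
Under $\|\cdot\|$ the densities form a compact space, the operations are continuous, the order is closed, and monotone sequences converge. Clearly $\|\alpha\|\le\|\alpha\|_\infty\le1$ and $\|\alpha\|\le\|\alpha\|_*$. For two differences, (\ref{dual}) gives
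\begin{equation}\label{pair}
\langle\alpha,\beta\rangle:=H(\alpha\vn\beta)=\sum_k\gamma_km_k(\alpha)m_k(\beta),\qquad
|\langle\alpha,\beta\rangle|\le\min\big\{\|\alpha\|\,\|\beta\|_\infty,\ \|\alpha\|^{1/3}\|\beta\|_*\big\}.
\end{equation}
The last bound uses $|m_k(\alpha)|\le\min\{1,\|\alpha\|/\gamma_k\}\le(\|\alpha\|/\gamma_k)^{1/3}$.

We call $\alpha=p-p'$ \emph{ordered} if $p'\preceq p$. Two ordered differences have a nonnegative pairing. For ordered $\alpha$ and any density $q$,
\begin{equation}\label{contract}
\|\alpha\vn q\|+\|\alpha\cn q\|=\|\alpha\|=H(\alpha).
\end{equation}

\subsection{Spatially Coupled LDPC Ensemble}
Let $L$ and $R$ be the variable and check degree distributions from the node perspective, with all degrees in $\{2,\dots,d\}$. Put $\bar l=L'(1)$, $\bar r=R'(1)$, $\lambda=L'/\bar l$, and $\rho=R'/\bar r$. Fix $w\ge2$.

We use the random coupling of \cite{kru11,kumar,peng}. Each position $1,2,\dots$ holds $M$ variable nodes and $M\bar l/\bar r$ check nodes. An edge leaving a variable node at position $i$ ends at a check node whose position is uniform in $\{i,\dots,i+w-1\}$. Variable nodes at positions $i\le0$ are known. The \emph{stream code} $\code_n$ consists of the variable nodes and check nodes at positions $1,\dots,n$. It has no terminating checks after position $n$.

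We need only the standard local property of this ensemble. For fixed $n$ and $w$, as $M\to\infty$, a neighborhood of fixed depth of a random variable node at a given position converges in law to the tree with independent degrees and edge offsets that underlies DE.

\subsection{Window Decoding}
The decoder has integer parameters $W\ge2$, $T\ge1$, and a \emph{look-ahead} $A\ge0$. It runs in stages $t=1-A,2-A,\dots$. At stage $t$ it knows the channel outputs at positions up to $t$, and gives all later bits a channel LLR of zero. Its window consists of the check positions $z$ with $t-W<z\le t+A$. Each of the $T$ iterations recomputes by BP, in parallel, all messages entering the checks in the window. Other messages keep their stored values, which are initially zero. For $A=0$ this is the decoder of \cite{peng}, except that the window enters the chain one position at a time. Look-ahead uses only the graph, so it adds no delay.

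Let $c$ be the channel density. Put $b^t_i=\Delta_\infty$ for $i\le0$, $b^t_i=c$ for $1\le i\le t$, and $b^t_i=\Delta_0$ otherwise. Let $g(p)=\rho^{\cn}(p)$ and $f_q(p)=q\vn\lambda^{\vn}(p)$. A \emph{profile} $x=(x_z)_{z\in\mathbb Z}$ lists the densities of the messages entering the checks at each position. For a channel sequence $b$, define
\begin{equation}\label{DE}
y_i(x)=\frac1w\sum_{j=0}^{w-1}g(x_{i+j}),\qquad
F_b(x)_z=\frac1w\sum_{i=z-w+1}^{z}f_{b_i}(y_i(x)),\qquad F_t=F_{b^t}.
\end{equation}
DE starts from $x^{-A}_z=\Delta_\infty$ for $z\le0$ and $x_z^{-A}=\Delta_0$ for $z\ge1$. An iteration of stage $t$ replaces $x_z$ by $F_t(x)_z$ for all $z$ in the window. We write $x^t$ for the profile at the end of stage $t$.

Two facts will be used repeatedly. By (\ref{contract}), each of the maps $g$, $f_q$, $R^{\cn}$, and $q\vn L^{\vn}$ multiplies the norm $\|\cdot\|$ of an ordered difference by at most $d$. The map $g$ does the same to each moment separately. Also, consecutive averages in (\ref{DE}) differ in one term, so for every profile
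\begin{equation}\label{slow}
\|y_i(x)-y_{i-1}(x)\|_\infty\le1/w,\qquad\|F_b(x)_z-F_b(x)_{z-1}\|_\infty\le1/w.
\end{equation}

\subsection{Potential Function}
The potential function of the uncoupled ensemble with channel $q$ is \cite{kumar}
\[
U(p;q)=\Psi(p)-V_q(g(p))/\bar l,
\]
where
\[
\Psi(p)=H(p\vn g(p))-H(p)+H(R^{\cn}(p))/\bar r,\qquad V_q(p)=H(q\vn L^{\vn}(p)).
\]
On the BEC this is the potential function used in \cite{aref,peng}.

Let $p'\preceq p$ and $p_s=p'+s(p-p')$. The derivative of $V_q(p_s)$ in $s$ is $\bar lH(f_q(p_s)\vn(p-p'))$. By (\ref{dual}), that of $\Psi(p_s)$ is $H(p_s\vn\frac{d}{ds}g(p_s))$. Integrating over $[0,1]$ and using $p'\preceq p_s\preceq p$, we obtain
\begin{align}
\big|V_q(p)-V_q(p')-\bar lH(f_q(p)\vn(p-p'))\big|&\le\bar l\,\langle f_q(p)-f_q(p'),\,p-p'\rangle,\label{T1}\\
\big|\Psi(p)-\Psi(p')-H(p\vn(g(p)-g(p')))\big|&\le\langle p-p',\,g(p)-g(p')\rangle.\label{T2}
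\end{align}

We say that $c$ is \emph{below the potential threshold} if $U(p;c)>0$ for every fixed point $p=f_c(g(p))$ other than $\Delta_\infty$. On the BEC we require this only of erasure densities $p$. The condition holds whenever the energy gap of \cite{kumar} is positive. Theorems~\ref{th1} and~\ref{th2} do not assume it.

\section{Bounds on the Gap to MAP Decoding}
Send a uniformly random word of $\code_n$, written with symbols $\pm1$. Let $1\le i\le t\le n-A$, and let $X_v$ be a random bit at position $i$. At the end of stage $t$, that is, at \emph{delay} $t-i$, WD adds the channel LLR of $v$ to the messages that its checks compute from their stored inputs. Let $\hat\theta_v$ be $\tanh$ of half this sum. Let $\theta_v$ be the conditional mean of $X_v$ given the graph of $\code_n$ and all outputs at positions up to $t$. Define
\[
\gap(i,t,n)=\limsup_{M\to\infty}\Ex\,(\theta_v-\hat\theta_v)^2 .
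\]
The sign of $\theta_v$ is the best decision at this delay, whatever the complexity allowed. Using the sign of $\hat\theta_v$ raises the error probability by at most $\Ex|\theta_v-\hat\theta_v|$. Hence, as $M\to\infty$, the bit error probability of WD exceeds the optimum by at most $\sqrt{\gap(i,t,n)}$.

\subsection{A Conservation Law Under WD}
For $n\ge t\ge1$, start from the profile equal to $\Delta_\infty$ for $z\le n$ and to $\Delta_0$ for $z>n$, and iterate $F_t$ on the positions $z\le n$. The iterates increase to a limit $u^{t,n}$, which we call the \emph{genie profile}. It describes a decoder that is told all bits far from $v$.

For a profile $x$ whose last active check position is $n$, put
\[
S=H\big(c\vn L^{\vn}(y_0(x))\big),\qquad
I=H\big((\Delta_0-c)\vn L^{\vn}(y_t(x))\big),\qquad
J=\frac{\bar l}{\bar r}H\big(R^{\cn}(x_n)\big).
\]
For $x^t$ we take $n=t+A$. These terms measure the information supplied by the termination, by the newest outputs, and by the newest checks. Each is nonnegative, and each is nondecreasing when the profile is degraded. In Appendix~A we prove that, for $W\ge4w$ and a constant $C$ depending only on $L$ and $R$,
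\begin{align}
\big|(S+I+J)(u^{t,n})-1\big|&\le C/w,\label{consu}\\
\big|(S+I+J)(x^t)-1\big|&\le C\,(1/w+w/W)^{1/4}.\label{consx}
\end{align}
Since $u^{t,t+A}\preceq x^t$, the two profiles nearly agree in each of the three terms. A discrepancy inside the window would propagate to its front and show up in $I$ or $J$. This is the reason for the results below.

\subsection{Optimality of WD}
\begin{theorem}\label{th1}
Fix $L$, $R$, and $K\ge1$. There are $C<\infty$ and $\nu>0$, depending only on $L$, $R$, and $K$, with the following property. For every BMS channel of capacity at least $1/K$, all $w,W\ge2$, $T\ge1$, $A\ge0$, and all $1\le i\le t$ with $t-i\le Kw$,
\[
\gap(i,t,t+A)\le C\Big(\frac1w+\frac wW\Big)^{\nu}.
\]
\end{theorem}

The proof is in Appendix~A. The bound is uniform in $t$, so the errors in the frozen messages do not accumulate. No steady state is assumed.

In Theorem~\ref{th1}, the competing decoder uses the checks up to the front of the window. A decoder that is limited only by delay may also use all later checks. The next theorem covers this case.

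\begin{theorem}\label{th2}
Under the hypotheses of Theorem~\ref{th1}, with $A\ge1$ and with constants that again depend only on $L$, $R$, and $K$,
\[
\sup_{n\ge t+A}\gap(i,t,n)\le C\Big(\frac1w+\frac wW+\frac wA\Big)^{\nu}.
\]
\end{theorem}

The proof is in Appendix~B. Section~\ref{ex} shows that look-ahead cannot be omitted. The choice $T=1$ does not conflict with the upper bounds on the wave speed in \cite{aref}, since these grow in proportion to $w$.

\begin{corollary}\label{cor}
Fix $L$, $R$, and a BMS channel of positive capacity below the potential threshold. For every $\tau>0$ there is an integer $K_0$ such that, if $w\ge K_0$ and $W\ge K_0w$, then $H(x^t_z)\le\tau$ for all $T$, $A$, $t\ge1$, and $z\le t-K_0w$. Consequently $\gap(i,t,t+A)\to0$ as $w,W/w\to\infty$, uniformly over $T$, $A$, and all $1\le i\le t$. If also $A/w\to\infty$, the same holds for $\sup_{n\ge t+A}\gap(i,t,n)$.
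\end{corollary}

These bounds are additive, so at a given $w$ they say little about very small error probabilities. On the BEC the gap can be closed exactly.

\begin{theorem}\label{th3}
Fix $L$, $R$, and a BEC with erasure probability $\epsilon\in(0,1)$ that is below the potential threshold and satisfies $\epsilon\lambda'(0)\rho'(1)<1$. There is $w_0$ such that, for all $w\ge w_0$ and $1\le i\le t$, the decoder with $A=0$ and $W\ge t$ satisfies
\[
\lim_{T\to\infty}\gap(i,t,t)=0 .
\]
\end{theorem}

Corollary~\ref{cor} and Theorem~\ref{th3} are proved in Appendices~C and~D.

\section{An Example}\label{ex}
The conservation law gives the optimal performance at delay zero in closed form. Take the $(l,r)$-regular ensemble with $3\le l<r$, on a BEC with $\epsilon\in(0,1)$ below the potential threshold. Identify densities with erasure probabilities. A bit at position $t$ is erased after stage $t$ with probability $\epsilon y_t^l$, where $y_t=y_t(x^t)$.

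If $A=0$, then $y_t\ge1-1/w$. The erasure probability tends to $\epsilon$ as $w\to\infty$, so the usual decoder gains nothing at this delay.

Now let $w$, $W/w$, $A/w$, and $t/w$ tend to infinity. Corollary~\ref{cor} gives $S\to0$, so $I+J\to1$ by (\ref{consx}). Since the profile is monotone, there is an interval $[k-w,k+w]\subset(t,t+A]$ on which it varies by $O(w/A)$. By Lemma~\ref{balance} in Appendix~A, every limit point of $J$ equals $1+lU(p;\Delta_0)$ for some $p$ with $p=g(p)^{l-1}$. With $m=1-p$, this value is
\[
\frac lr+m\Big(1-(l-1)m^{r-2}+\big(l-1-\tfrac lr\big)m^{r-1}\Big).
\]
The expression in parentheses is nonincreasing on $[0,1]$, because $l<r$, and equals $1-l/r>0$ at $m=1$. Since always $J\le l/r$, we get $J\to l/r$. Hence $I=(1-\epsilon)y_t^l\to1-l/r$, and
\[
\epsilon y_t^l\longrightarrow\frac{\epsilon\,(1-l/r)}{1-\epsilon}.
\]
By Theorem~\ref{th2}, this is also the limit for the optimal decoder. It is the channel erasure probability multiplied by the ratio of design rate to capacity. For the $(3,6)$ ensemble at $\epsilon=0.42$ it is about $0.362$.

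\section{Conclusion}
For long windows with look-ahead and large coupling width, WD attains the smallest bit error probability that a randomly coupled stream allows at a given delay of order $w$. In this limit, neither more iterations nor another algorithm can help, and any improvement must come from the code. The exponent $\nu$ given by the proof is small, and we have not tried to optimize it. The analysis takes $M\to\infty$ first, and does not cover competing decoders that use a termination at the far end of the chain. Whether Theorem~\ref{th3} extends to all BMS channels remains open.

\appendices
\section{Proof of Theorem \ref{th1}}
The constant $C$ may change from line to line. It and all $O(\cdot)$ terms depend only on $L$ and $R$, and in the last subsection also on $K$. Since $\gap\le4$, we may assume $W\ge4w$.

A \emph{system} $(b,n)$ is a translate of a pair $(b^t,n')$ with $n'\ge t\ge1$. Thus $b$ is nondecreasing, changes value at most twice, and equals $\Delta_0$ after position $n$. A profile $x$ is \emph{admissible} for $(b,n)$ if it is nondecreasing in $z$, equals $\Delta_0$ for $z>n$, and satisfies $\|x_z-x_{z-1}\|_\infty\le1/w$ for $z\le n$. It is \emph{balanced from $k$} if
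\[
x_{z-1}\preceq F_b(x)_z\preceq x_z\qquad\text{for }k\le z\le n.
\]
For an admissible profile, this implies $\|x_z-F_b(x)_z\|_\infty\le1/w$ at these positions.

\subsection{Monotonicity and the Genie Bound}
The interlacing below is of the kind found for the first window on the BEC in \cite[Lemma~9]{iyengar}.

\begin{lemma}\label{mono}
Let $n\ge t\ge1$.
\begin{enumerate}
\item We have $x^t_{z-1}\preceq x^{t+1}_z\preceq x^t_z$ for all $z$, and $F_t(x^t)\preceq x^t$. The profile $x^t$ is admissible for $(b^t,t+A)$ and balanced from $t-W+2$. If $t<W$, it is balanced from every $k$.
\item We have $u^{t,n}_{z-1}\preceq u^{t,n+1}_z\preceq u^{t,n}_z$ for all $z$. The profile $u^{t,n}$ is admissible for $(b^t,n)$ and balanced from every $k$. If $n\ge t+A$, then $u^{t,n}\preceq x^t$.
\end{enumerate}
\end{lemma}

\begin{proof}
1) For every stage $s$ we have $b^s_{i-1}\preceq b^{s+1}_i\preceq b^s_i$. The relation $F_s(x)\preceq x$ holds at the start. It survives an update of any set of positions and an increase of $s$. Hence it always holds, and each iteration decreases the profile.

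The inequality $x^s_{z-1}\preceq x^{s+1}_z$ holds for $s=-A$: the left side is $\Delta_\infty$ for $z\le1$, and the right side is $\Delta_0$ for $z\ge2$. It passes from $s$ to $s+1$, because the two windows differ by a shift of one position and $b^{s+1}_{i-1}\preceq b^{s+2}_i$. This proves the interlacing, which implies that $x^t$ is nondecreasing in $z$.

For $1\le z\le t+A$, let $s=\min\{t,z+W-2\}$. Both $z-1$ and $z$ lie in the window of stage $s$, so $\|x^s_z-x^s_{z-1}\|_\infty\le1/w$ by (\ref{slow}). After stage $s$ and up to stage $t$, the entry at $z-1$ is fixed, while the entry at $z$ decreases and stays above it. So $x^t$ is admissible.

If $t-W+2\le z\le t+A$, then $z$ lies in the window of stage $t+1$. Thus $F_t(x^t)_z\succeq F_{t+1}(x^t)_z\succeq x^{t+1}_z\succeq x^t_{z-1}$. For $z\le0$ all these densities are $\Delta_\infty$. This gives both claims on balance.

2) The three order relations hold for the starting profiles. The iteration preserves them, since $b^t$ is nondecreasing and $F_t(x^t)\preceq x^t$. The remaining claims follow from (\ref{slow}) and from $u^{t,n}_z=F_t(u^{t,n})_z$ for $z\le n$.
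\end{proof}

\begin{lemma}\label{genie}
For $1\le i\le t$ and $n\ge t+A$,
\[
\gap(i,t,n)\le e:=\mu\big(c\vn L^{\vn}(y_i(x^t))\big)-\mu\big(c\vn L^{\vn}(y_i(u^{t,n}))\big).
\]
\end{lemma}

\begin{proof}
Send a uniformly random word instead of a codeword, and give both decoders its syndrome. By channel symmetry, this does not change the joint law of $(X_v\theta_v,X_v\hat\theta_v)$. Fix $h$ larger than the total number of iterations plus one. Condition on a graph in which the neighborhood of $v$ of depth $2h$ is a tree, an event whose probability tends to one.

Then $\hat\theta_v$ is the conditional mean of $X_v$ given the outputs and syndrome bits used in its computation tree. The estimate $\theta_v$ conditions on all available outputs and syndrome bits. Let $\theta_v^*$ condition, in addition, on all bits at distance at least $2h$ from $v$. The three $\sigma$-fields are nested, so
\[
\Ex(\theta_v-\hat\theta_v)^2=\Ex\theta_v^2-\Ex\hat\theta_v^2\le\Ex(\theta_v^*)^2-\Ex\hat\theta_v^2 .
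\]
The estimate $\theta_v^*$ is computed by BP on the tree with known leaves. As $M\to\infty$, its LLR density therefore tends to $c\vn L^{\vn}(y_i(\cdot))$ evaluated at the $(h-1)$th iterate in the definition of $u^{t,n}$. That of $\hat\theta_v$ tends to $c\vn L^{\vn}(y_i(x^t))$. Now let $h\to\infty$.
\end{proof}

\subsection{Summation Along a Profile}
For a system $(b,n)$ and a profile $x$, define
\[
\Phi_k(x)=\sum_{i>k}H\big((b_i-b_{i-1})\vn L^{\vn}(y_{i-1}(x))\big)+\frac{\bar l}{\bar r}H(R^{\cn}(x_n)).
\]
This is the sum of those among $S$, $I$, and $J$ that lie to the right of $k$. It is nondecreasing in $x$ and lies in $[0,1+\bar l/\bar r]$.

\begin{lemma}\label{balance}
Let $x$ be admissible for $(b,n)$ and balanced from $k$, where $k+w\le n$. Suppose that $b_i=q$ for $k-w\le i\le k$, and put $\delta=H(x_{k+w})-H(x_{k-w})$. Then
\[
\big|\Phi_k(x)-1-\bar lU(x_k;q)\big|+\big\|x_k-f_q(g(x_k))\big\|\le C(\delta+1/w).
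\]
\end{lemma}

\begin{proof}
Both $F_b(x)_k$ and $f_q(g(x_k))$ lie between $f_q(g(x_{k-w}))$ and $f_q(g(x_{k+w}))$. Their distance is therefore at most $d^2\delta$. Since $\|x_k-F_b(x)_k\|\le1/w$, the second term is bounded as claimed.

For the first term, replace $x_z$ by $x_k$ and $b_z$ by $q$ at all $z<k$. This does not change $\Phi_k$. For the new sequences write $g_z=g(x_z)$, $y_i=y_i(x)$, $f_i=f_{b_i}(y_i)$, and $F_z=F_b(x)_z$. For $k+w\le z\le n$ the value $F_z$ is unchanged, so $\|x_z-F_z\|_\infty\le1/w$. For $k<z<k+w$, the inputs to $F_z$ have changed by ordered differences of norm at most $\delta$, so $\|x_z-F_z\|\le1/w+d^2\delta$. Moreover $\sum_z\|g_z-g_{z-1}\|\le1$, and $\|g_z-g_{z-1}\|_\infty\le d/w$ for $z\le n$. By (\ref{pair}),
\begin{equation}\label{res}
\sum_{z=k+1}^n\big|\langle x_z-F_z,\,g_z-g_{z-1}\rangle\big|\le C(\delta+1/w).
\end{equation}

The quantity $V_{b_i}(y_i)$ equals $V_q(g_k)$ far to the left and equals $1$ for $i>n$. Telescoping gives
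\begin{equation}\label{tele}
1-V_q(g_k)=\sum_{i>k}\big[V_{b_i}(y_{i-1})-V_{b_{i-1}}(y_{i-1})\big]+\sum_i\big[V_{b_i}(y_i)-V_{b_i}(y_{i-1})\big].
\end{equation}
The first sum is the sum in the definition of $\Phi_k$. Apply (\ref{T1}) to the second. By (\ref{pair}) and (\ref{slow}), the total error is at most $(\bar ld/w)\sum_i\|y_i-y_{i-1}\|\le\bar ld/w$. The main term is $\bar l$ times
\[
\sum_iH\big(f_i\vn(y_i-y_{i-1})\big)=\sum_{z=k+1}^{n+1}H\big(F_z\vn(g_z-g_{z-1})\big),
\]
where we inserted the definition of $y_i$ and exchanged the sums.

For $z\le n$, replace $F_z$ by $x_z$ using (\ref{res}), and apply (\ref{T2}), whose errors sum to at most $1/w$. These terms contribute $\Psi(x_n)-\Psi(x_k)+O(\delta+1/w)$. For $z=n+1$ we have $g_{n+1}=\Delta_0$ and $\|F_{n+1}-x_n\|_\infty\le2/w$. This term is thus $H(x_n)-H(x_n\vn g_n)+O(1/w)$. By the definition of $\Psi$, all the terms together equal
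\[
H(R^{\cn}(x_n))/\bar r-\Psi(x_k)+O(\delta+1/w).
\]
So (\ref{tele}) reads $1-V_q(g_k)=\Phi_k-\bar l\Psi(x_k)+O(\delta+1/w)$, which is the claim.
\end{proof}

Apply the lemma with $b=b^t$ and $k=-w$. Then $\delta=0$, $U(\Delta_\infty;\Delta_\infty)=0$, and $\Phi_k=S+I+J$. By Lemma~\ref{mono}, this proves (\ref{consu}), and also
\begin{equation}\label{early}
(S+I+J)(x^t)\le1+C/w\qquad\text{for }1\le t<W.
\end{equation}

\subsection{The Boundary Terms Cannot Drift}
For $t\ge W$ the frozen positions need not be balanced. We avoid them by an argument in the spirit of Sard's theorem. Each value taken by $\Phi$ is close to a nearly critical value of $1+\bar lU$, and such values cannot fill a long interval.

\begin{lemma}\label{drift}
Let $x^{(0)},\dots,x^{(m)}$ be profiles with $x^{(j+1)}_{z-1}\preceq x^{(j)}_z\preceq x^{(j+1)}_z$ for all $j$ and $z$. Suppose that $x^{(j)}$ is admissible for a system $(b^{(j)},n)$ and balanced from $a$. Suppose also that the sequences $b^{(j)}$ agree on $[a,\infty)$ and equal $q$ on $[a,a+\Lambda]$, where $\Lambda\ge2w$ and $a+\Lambda\le n$. Then
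\[
\Gamma:=\Phi_a(x^{(m)})-\Phi_a(x^{(0)})\le C\eta^{1/4},\qquad\eta=1/w+w/\Lambda .
\]
\end{lemma}

\begin{proof}
Write $\phi_j=\Phi_a(x^{(j)})$. Interlacing and admissibility give $\|x^{(j+1)}_z-x^{(j)}_z\|\le1/w$ for all $z$. Hence $0\le\phi_{j+1}-\phi_j\le C/w$. Let $P=\lceil\eta^{-3/4}\rceil+3$. For $s=1,\dots,P$, let $j_s$ be the first index with $\phi_{j_s}\ge\phi_0+s\Gamma/P$. Then
\begin{equation}\label{levels}
|\phi_{j_s}-\phi_0-s\Gamma/P|\le C/w.
\end{equation}

Let $Q=\lfloor\Lambda/(2w)\rfloor$, and consider the positions $k=a+w,a+3w,\dots,a+(2Q-1)w$. At each of them $\Phi_k=\Phi_a$. Call $k$ \emph{flat} for $x$ if $H(x_{k+w})-H(x_{k-w})\le2/Q$. These $Q$ differences sum to at most one, so at least half of the positions are flat for each profile. Therefore a single $k$ is flat for $x^{(j_s)}$ for at least $P/2$ values of $s$.

The corresponding densities $x_k^{(j_s)}$ are nondecreasing in $s$. The norms $\|\cdot\|_*$ of their successive differences thus sum to at most $\sum_{h\ge1}\gamma_h^{2/3}<\infty$. So there are two such values $s'<s$ for which $p'=x_k^{(j_{s'})}\preceq p=x_k^{(j_s)}$ satisfy $\|p-p'\|_*\le C/P$.

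Apply (\ref{T2}) to $p',p$ and (\ref{T1}) to $g(p'),g(p)$. The main terms combine to $\langle p-f_q(g(p)),\,g(p)-g(p')\rangle$. Bounding the errors by the last estimate in (\ref{pair}), we get
\[
|U(p;q)-U(p';q)|\le\|p-f_q(g(p))\|+C\|p-p'\|_*^{4/3}.
\]
Since $2/Q\le C\eta$, Lemma~\ref{balance} now gives $\phi_{j_s}-\phi_{j_{s'}}\le C(\eta+P^{-4/3})$. By (\ref{levels}), $\Gamma/P$ obeys the same bound. Thus $\Gamma\le C(P\eta+P^{-1/3})\le C\eta^{1/4}$.
\end{proof}

For $t\ge W$, apply Lemma~\ref{drift} to the translated profiles $(x^s_{z+s})_z$, $s=W-1,\dots,t$. By Lemma~\ref{mono}, its hypotheses hold with $n=A$, $a=2-W$, $\Lambda=W-2$, and $q=c$. Here $\Phi_a=I+J$. So $I+J$ rises by at most $C(1/w+w/W)^{1/4}$ between stages $W-1$ and $t$. The term $S$ does not rise, because $x^t\preceq x^{W-1}$. With (\ref{early}), this proves the upper estimate in (\ref{consx}). The lower estimate follows from (\ref{consu}) and $u^{t,t+A}\preceq x^t$.

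\subsection{Propagation to the Front}
Let $\pi$ and $\pi'$ be independent values of $|\tanh(\mathrm{LLR}/2)|$ under densities $p$ and $q$. Combining two binary symmetric channels and expanding in $\pi^2$ gives
\[
\mu(p\vn q)=\Ex\frac{(1-\pi^2)(1-\pi'^2)}{1-\pi^2\pi'^2}
=\mu(q)-\sum_{k\ge1}m_k(p)\,\Ex\big[(1-\pi'^2)^2\pi'^{\,2k-2}\big],
\]
with $0/0=0$. The first form shows that $\mu(p\vn q)\ge\mu(p)\mu(q)$. Let $p'\preceq p$ and $\sigma=\mu(p)-\mu(p')$. Keeping only $k=1$ in the second form gives $\mu(p\vn q)-\mu(p'\vn q)\ge\mu(q)^2\sigma$. Now replace just one factor $p$ by $p'$, and use $\mu(p)\ge\sigma$. For $1\le j\le d$ this yields the first of the inequalities
\begin{equation}\label{lower}
\mu(q\vn p^{\vn j})-\mu(q\vn p'^{\vn j})\ge\mu(q)^2\sigma^{2d},\qquad
\mu(p^{\cn j})-\mu(p'^{\cn j})\ge\sigma^d.
\end{equation}
The second follows from $(m_1(p)+\sigma)^j-m_1(p)^j\ge\sigma^j$.

Fix $n\ge t+A$. Write $x=x^t$ and $u=u^{t,n}$, and put
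\[
\xi_j=\mu(y_j(x))-\mu(y_j(u)),\qquad\zeta_z=\mu(x_z)-\mu(u_z).
\]
These numbers lie in $[0,1]$.

\begin{lemma}\label{prop}
Let $1\le i\le t$ and $t-i\le Kw$, and let $e$ be as in Lemma~\ref{genie}. There are positive constants $B$ and $C$, depending only on $d$ and $K$, such that either $e^B\le C\xi_t$, or $n<t+w$ and $e^B\le C\zeta_n$.
\end{lemma}

\begin{proof}
We may assume $e>0$. The function $k(2k-1)s^2-s^{2k}$ is convex and nondecreasing on $[0,1]$. Hence $|m_k(\alpha)|\le k(2k-1)|m_1(\alpha)|$ for ordered $\alpha$, and
\[
\gamma_1e\le d\,\|y_i(x)-y_i(u)\|\le d\sum_k\gamma_k\min\{1,k(2k-1)\xi_i\}\le C\sqrt{\xi_i}.
\]
So $\xi_i\ge e^2/C$. Also $\mu(c)\ge e$.

We have $x\succeq F_t(x)$, and $u_z=F_t(u)_z$ for $z\le n$. Since $\mu(b^t_j)\ge\mu(c)\ge e$ for $j\ge1$, (\ref{lower}) gives
\begin{equation}\label{rec}
\zeta_z\ge\frac{e^2}{w}\sum_{j=\max\{1,z-w+1\}}^{z}\xi_j^{2d}\quad(z\le n),\qquad
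\xi_j\ge\frac1w\sum_{z=j}^{j+w-1}\zeta_z^d .
\end{equation}
Both profiles are nondecreasing, so $|\xi_{j+1}-\xi_j|\le1/w$ by (\ref{slow}). Moreover $\xi_j=0$ for $j>n$.

Suppose that $\xi_j\ge\sigma>0$ for some $1\le j\le t$, and let $h=\lfloor\sigma w/2\rfloor$. Then $\xi\ge\sigma/2$ on $[j,j+h]$, and in particular $j+h\le n$. By (\ref{rec}),
\[
\zeta_z\ge\sigma':=e^2(\sigma/2)^{2d+1}\qquad\text{for }j+h\le z\le\min\{j+w-1,n\}.
\]
If $n\le j+w-1$, then $n<t+w$ and $\zeta_n\ge\sigma'$, and we stop. Otherwise $\zeta\ge\sigma'$ on $[j+\lfloor w/2\rfloor,j+w-1]$, which contains at least $w/2$ positions. Then (\ref{rec}) gives $\xi\ge\sigma'^d/2$ on all of $[j,j+\lfloor w/2\rfloor]$.

Start at $j=i$. Since $\lfloor w/2\rfloor\ge w/3$, within $3K+1$ steps we have either stopped or reached $t$. After each step the lower bound is still a constant times a power of $e$.
\end{proof}

We now finish the proof of Theorem~\ref{th1}. Note that $m_1(c)\ge1-H(c)\ge1/K$. Keeping the term $k=1$ in (\ref{pair}) and using (\ref{lower}) with $q=\Delta_0$, we get
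\begin{equation}\label{Igap}
I(x)-I(u)=\big\langle\Delta_0-c,\ L^{\vn}(y_t(x))-L^{\vn}(y_t(u))\big\rangle\ge\gamma_1\xi_t^{2d}/K.
\end{equation}
Take $n=t+A$. In the same way, $J(x)-J(u)\ge(\bar l/\bar r)\gamma_1\zeta_n^d$. The differences in $S$, $I$, and $J$ are nonnegative. By (\ref{consu}) and (\ref{consx}), their sum is at most $C(1/w+w/W)^{1/4}$. In either case of Lemma~\ref{prop}, therefore, $e^{2dB}\le C(1/w+w/W)^{1/4}$. Lemma~\ref{genie} gives the theorem with $\nu=1/(8dB)$.\hfill$\square$

\section{Proof of Theorem \ref{th2}}
We may assume $W,A\ge4w$. Put $\eta=1/w+w/W+w/A$, fix $n\ge t+A$, and write $x=x^t$ and $u=u^{t,n}$. Recall that $J(x)$ is evaluated at position $t+A$ and $J(u^{t,s})$ at position $s$.

Apply Lemma~\ref{drift} to the translated genie profiles $(u^{t,s}_{z+s})_z$, $s=t+A,\dots,n$. By Lemma~\ref{mono}, its hypotheses hold with last check position $0$, $a=1-A$, $\Lambda=A-1$, and $q=\Delta_0$. Here $\Phi_a=J$. Hence
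\[
J(u)\le J(u^{t,t+A})+C\eta^{1/4}\le J(x)+C\eta^{1/4}.
\]
Also $S(u)\le S(x)$. Together with (\ref{consu}) and (\ref{consx}), this gives $I(x)-I(u)\le C\eta^{1/4}$. Since $n\ge t+w$, the first case of Lemma~\ref{prop} holds. By (\ref{Igap}), $e^{2dB}\le C\eta^{1/4}$, with $C$ independent of $n$. Lemma~\ref{genie} completes the proof.\hfill$\square$

\section{Proof of Corollary \ref{cor}}
Suppose that the first claim fails for some $\tau$. Then for arbitrarily large $K_0$ there are $w\ge K_0$, $W\ge K_0w$, and a profile $x^t$ with $H(x^t_{t-K_0w})>\tau$. In particular $t-K_0w\ge1$. On $[t-K_0w+2,t]$ the channel is $c$ and the profile is balanced. This interval contains some $[k-w,k+w]$ over which $H(x^t_z)$ varies by $O(1/K_0)$. By Lemma~\ref{balance}, (\ref{consx}), and $S\ge0$, as $K_0\to\infty$,
\[
\|x^t_k-f_c(g(x^t_k))\|\to0,\qquad\bar lU(x^t_k;c)=I+J-1+o(1)\le o(1).
\]
A limit point $p$ of the densities $x^t_k$ is therefore a fixed point with $U(p;c)\le0$ and $H(p)\ge\tau$. On the BEC it is an erasure density. This contradicts the hypothesis.

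If $t-i\ge(K_0+1)w$, Lemma~\ref{genie} now gives $\gap(i,t,n)\le\mu(y_i(x^t))\le H(y_i(x^t))\le d\tau$. Smaller delays are covered by Theorems~\ref{th1} and~\ref{th2}. As $\tau$ is arbitrary, the remaining claims follow.\hfill$\square$

\section{Proof of Theorem \ref{th3}}
Identify densities with erasure probabilities. Constants may now depend on $\epsilon$, but not on $w$ or $t$. Let $u=u^{t,t}$. Let $x$ be the decreasing limit obtained by iterating $F_t$ on the positions $z\le t$, starting from the initial profile of WD. Both $u$ and $x$ are nondecreasing fixed points on $z\le t$, and $u_z\le x_z\le\epsilon$ there.

By induction over the iterations, $x\le x^t$ for every decoder with $A=0$. If $W\ge t$, then $x^t$ is also at most the $T$th iterate in the definition of $x$, so $x^t\to x$ as $T\to\infty$. By Lemma~\ref{genie}, it suffices to prove $x=u$. Define $\xi_j=y_j(x)-y_j(u)$ and $\zeta_z=x_z-u_z$, and suppose that $\delta=\max_z\zeta_z>0$.

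\emph{Upper bound on $\zeta_t$.} Follow the proof of Lemma~\ref{balance} with $k=-w$ and $n=t$. For a fixed point the sum (\ref{res}) vanishes. The errors in (\ref{T1}) and (\ref{T2}) are Taylor remainders of polynomials. So, for either profile, $1-(S+I+J)$ equals exactly
\[
\sum_ib^t_iP_1(y_i,y_{i-1})(y_i-y_{i-1})^2+\sum_{z\le t}P_2(F_z,F_{z-1})(F_z-F_{z-1})^2+\bar l\,(F_{t+1}-F_t)(1-g_t),
\]
where the polynomials $P_1$ and $P_2$ depend only on $L$ and $R$. The values $g_z$, $y_i$, $f_i$, and $F_z$ for $x$ and for $u$ differ by at most $C\delta$. The increments
\[
y_i-y_{i-1}=(g_{i+w-1}-g_{i-1})/w,\qquad F_z-F_{z-1}=(f_z-f_{z-w})/w
\]
therefore differ by at most $C\delta/w$. They lie in $[0,1/w]$, and each family sums to at most one. Hence the values of $S+I+J$ for $x$ and $u$ differ by at most $C\delta/w$. Since $S$ and $I$ are monotone,
\begin{equation}\label{up}
\bar l\rho(1-\epsilon)\,\zeta_t\le J(x)-J(u)\le C\delta/w.
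\end{equation}

\emph{Lower bound on $\zeta_t$.} Choose $y_*\in(0,1)$ with $\chi=\epsilon\lambda'(y_*)\rho'(1)<1$. We have $\xi_j\le\rho'(1)\delta$ for all $j$. At a position $z$ with $\zeta_z=\delta$,
\[
\delta\le\frac1w\sum_{j=\max\{1,z-w+1\}}^{z}\epsilon\lambda'(y_j(x))\,\xi_j .
\]
The terms with $y_j(x)<y_*$ contribute at most $\chi\delta$. So some $j_0\in[1,t]$ has $y_{j_0}(x)\ge y_*$ and $\xi_{j_0}\ge(1-\chi)\delta/\lambda'(1)$. Apply Corollary~\ref{cor} with $\tau=y_*/(2d)$ to a decoder with $A=0$ and $W\ge K_0w$. Since $x\le x^t$, it shows that $t-j_0\le(K_0+1)w$ when $w\ge K_0$.

For $j\ge j_0$ and $z\le t$ we have the linear estimates
\[
|\xi_{j+1}-\xi_j|\le\frac{\rho'(1)\delta}{w},\qquad
\lambda(y_j(x))-\lambda(y_j(u))\ge y_*^d\,\xi_j,\qquad
g(x_z)-g(u_z)\ge\rho'(1-\epsilon)\,\zeta_z .
\]
Suppose that $\xi_j\ge\kappa\delta$ with $j\ge j_0$ and $\kappa>0$. Let $h=\lfloor\kappa w/(2\rho'(1))\rfloor$, which is at most $w/2$. Then $\xi\ge\kappa\delta/2$ on $[j,j+h]$, so $j+h\le t$, and
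\[
\zeta_z\ge\kappa'\delta,\qquad\kappa'=\frac{\epsilon y_*^d\kappa^2}{4\rho'(1)},\qquad\text{for }j+h\le z\le\min\{j+w-1,t\}.
\]
If $t\le j+w-1$, this bounds $\zeta_t$. Otherwise it gives $\xi_{j+\lfloor w/2\rfloor}\ge\rho'(1-\epsilon)\kappa'\delta/2$, and we repeat the step. Starting from $j_0$, after at most $3K_0+4$ steps we obtain $\zeta_t\ge\kappa_*\delta$, where $\kappa_*>0$ does not depend on $w$ or $t$.

For large $w$ this contradicts (\ref{up}). Hence $x=u$.\hfill$\square$

\end{document}
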